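# High-Resolution Limits of Relaxed Bregman Divergence Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman clustering minimizes $D_F(X,MX)$ over normalized equivalence matrices $M$. Cheng, Zhang and Schuurmans relax this problem by enlarging the feasible set while keeping the nonlinear objective. We ask what the relaxation computes when the number of clusters $d$ is large. In $\mathbb R^n$, where exact clustering typically costs order $d^{-2/n}$ per point, we show that the relaxed cost is $O(d^{-4/n})$ for all bounded data, even over the exact convex hull. For samples from any compactly supported density, we determine the sharp constant and the limiting distribution of clusters. Both come from a concave variational problem over monotone maps. For uniform data and squared loss, its solution is the optimal transport map to a Student distribution. The relaxation then clusters according to a different Bregman divergence from the one it was given, and its averaged $k$-means cost can exceed the optimum by an arbitrarily large factor.

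## 1 Introduction

Hard clustering with a Bregman divergence replaces each observation by the mean of its cluster (Banerjee et al., 2005). If the observations are the rows of $X$, these means are the rows of $MX$, where $M$ is the *normalized equivalence matrix* of the partition. Cheng et al. (2013) proposed minimizing $D_F(X,MX)$ over a semidefinite outer approximation $\mathcal M_1$ of the set $\mathcal M$ of such matrices. This is a convex program when $D_F$ is jointly convex. They also showed that $\mathcal M_1\neq\operatorname{conv}\mathcal M$.

Existing theory concerns a different program, the relaxation of Peng & Wei (2007), whose objective $\operatorname{tr}X'(I-M)X$ is linear. It recovers separated clusters (Awasthi et al., 2015), and on a ring of points it reduces to a linear program in the Fourier domain (Tepper et al., 2018). For squared loss the two objectives agree on $\mathcal M$, but they differ on its convex hull, so these results do not transfer.

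For exact clustering, the limit of many clusters is described by Zador's theorem (Zador, 1982; Graf & Luschgy, 2000). Liu & Belkin (2016) and Boutoille & Pagès (2026) extended it to Bregman divergences. The cost has order $d^{-2/n}$, and the density of clusters is determined locally by the data density and $\nabla^2F$.

The closest precedent for our rate comes from random forests. Arlot & Genuer (2014) found that averaging random partitions can square the approximation error of a single partition, and Mourtada et al. (2020) proved such a gain for Mondrian forests in all dimensions. These analyses use specific data-independent partitions and regular densities, and obtain the squared rate away from the boundary.

In this paper we prove a Zador theorem for the nonlinear relaxation. We first obtain the rate $d^{-4/n}$ for arbitrary bounded data, with no boundary excluded (§3). We then identify the exact limit and the behavior of the minimizers, assuming no smoothness of the density and only that the number of points per cluster diverges (§4). Replacing $\mathcal M_1$ by $\operatorname{conv}\mathcal M$ turns out to change the limit only by a factor depending on $n$. Finally, we solve the limit problem for uniform data on a set of any shape (§5).

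## 2 Background

Let $X=(x_1,\dots,x_t)'$ with $x_i\in\mathbb R^n$. The set $\mathcal M$ consists of the matrices $\sum_B\mathbf 1_B\mathbf 1_B'/|B|$ of partitions into at most $d$ blocks $B$, and
$$\mathcal M_1=\{M:\ M\succeq0,\ M_{ij}\ge0,\ M\mathbf 1=\mathbf 1,\ \operatorname{tr}M\le d\}.$$
Throughout, $\mathcal C$ is either $\operatorname{conv}\mathcal M$ or $\mathcal M_1$. With $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ summed over rows, we study
$$R_t=\min_{M\in\mathcal C}\tfrac1tD_F(X,MX).$$

We write $h=d^{-1/n}$, $|v|_S^2=v'Sv$, and $\|g\|_p^p=\frac1t\sum_i|g_i|^p$. A set $E\subset\mathbb R^n$ has volume $|E|$ and closed $r$-neighborhood $E^r$. Positive constants $c,C$ may change from line to line.

**Linear costs.** Given $g_1,\dots,g_t\in\mathbb R^n$, put $z_i=(x_i,g_i)$ and $q(x,g)=\langle x,g\rangle$. Define the *cost* of a symmetric matrix $W$ by
$$\mathcal E_W(g)=\frac1{2t}\sum_{i,j}W_{ij}\,q(z_i-z_j).$$
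For $M\in\mathcal M_1$, symmetry gives
$$\mathcal E_M(g)=\frac1t\sum_i\langle g_i,\,x_i-(MX)_i\rangle.\tag{1}$$
A block $B$ of a partition contributes $\frac1t\sum_{i\in B}q(z_i-\bar z_B)$, where $\bar z_B$ is its mean. When $g_i=G(x_i)$ we write $\mathcal E_M(G)$. Thus $\mathcal E_M(\mathrm{id})$ is the Peng–Wei objective, and $\mathcal E_M(\nabla u)=\frac1t\sum_{i,j}M_{ij}D_u(x_i,x_j)$ is the pairwise clustering cost for the divergence $D_u$.

**Monotone maps.** A subset of $\mathbb R^{2n}$ is *monotone* if $q(z-z')\ge0$ for all its points $z,z'$. A map is monotone if its graph is. We use the following standard facts (Minty, 1962; Alberti & Ambrosio, 1999; Bauschke & Combettes, 2017).

- A monotone set extends to a maximal monotone operator. If its values lie in a closed ball, the extension can be chosen with values in that ball.
- A maximal monotone operator $\Gamma$ has a 1-Lipschitz resolvent $(\mathrm{id}+\Gamma)^{-1}$ defined on $\mathbb R^n$. For $s>0$, the set $\{(x+sg,g):g\in\Gamma(x)\}$ is the graph of a Lipschitz monotone map on $\mathbb R^n$.
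- Its domain contains the interior of the domain's closed convex hull. There it is almost everywhere single-valued and differentiable. Its distributional derivative is a measure whose absolutely continuous part is the Jacobian.

We write $S_G=\frac12(DG+DG')\succeq0$ for the symmetrized Jacobian.

**Two constants.** Zador's theorem states that, for bounded $E$ of positive volume and $S\succ0$,
$$\lim_{k\to\infty}k^{2/n}\min_{|Z|\le k}\int_E\operatorname{dist}_S(x,Z)^2dx=Q_n(\det S)^{1/n}|E|^{1+2/n}.\tag{2}$$
Here $Q_1=1/12$, and $Q_n\ge\beta_n$, the second moment of the ball of unit volume (Graf & Luschgy, 2000). The semidefinite counterpart of $Q_n$ is
$$\Lambda_n=\inf_K\ \tfrac12K(0)^{2/n}\int|v|^2K(v)\,dv,$$
where $K$ ranges over continuous, positive definite probability densities. Related extremal problems are studied by Dreier et al. (2001). A linear change of variables gives
$$\inf_{K(0)\le\tau}\ \tfrac12\int|v|_S^2K(v)\,dv=\Lambda_n(\det S)^{1/n}\tau^{-2/n}.\tag{3}$$
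Compactly supported $K$ suffice: multiply by $\prod_k(1-|v_k|/r)_+$ for large $r$, then normalize and rescale.

**Lemma 1.** $\beta_n/2\le\Lambda_n<\beta_n\le Q_n$.

*Proof.* Positive definiteness gives $K\le K(0)$. Among densities with a given upper bound, the uniform density on a ball has the least second moment, which proves the first inequality. For the second, take $K=p*p$ with $p\propto(1-|v|^2)_+$. Its value divided by $\beta_n$ is $\frac{n+2}{n+4}(1+\frac n{n+4})^{2/n}$. This equals $108/125$ for $n=1$, and is at most $(n+2)(n+6)/(n+4)^2<1$ for $n\ge2$. □

Set $\kappa=Q_n$ if $\mathcal C=\operatorname{conv}\mathcal M$ and $\kappa=\Lambda_n$ if $\mathcal C=\mathcal M_1$. In both cases let
$$\ell(S,\tau)=\kappa(\det S)^{1/n}\tau^{-2/n}.$$

## 3 A Bound for Arbitrary Data

By (1) and duality, we can make $X-MX$ small provided every $g$ admits a partition of small cost. Although the points $z_i$ lie in $2n$ dimensions, Minty's identity
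$$4q(x,g)=|x+g|^2-|x-g|^2\tag{4}$$
shows that it suffices to cluster the $n$-dimensional points $x_i+g_i$. Large $g_i$ are handled by dyadic shells, as is usual in moment bounds for quantization. We include weights for later use.

**Lemma 2.** *Suppose the $x_i$ lie in a ball of radius $R$. Let $\omega\in[0,1]^t$ have mean $\bar\omega$. For every $g$ and integer $k\ge1$, the support of $\omega$ has a partition into at most $k$ blocks such that $W=\sum_B\omega_B\omega_B'/(\mathbf 1'\omega_B)$ satisfies*
$$\mathcal E_W(g)\le C_nR\,\bar\omega^{1/3}\|g\|_{3/2}\,k^{-2/n}.$$
*Here $\omega_B$ is $\omega$ set to zero outside $B$. In particular $W\succeq0$, $W\mathbf 1=\omega$ and $\operatorname{tr}W\le k$.*

*Proof.* Assume $\bar\omega>0$ and give index $i$ probability $\mu_i=\omega_i/(t\bar\omega)$. Then $\mathcal E_W(g)/\bar\omega$ is the $\mu$-average within-block covariance of $x$ and $g$. Also $\|g\|_{L^{3/2}(\mu)}\le\bar\omega^{-2/3}\|g\|_{3/2}$. By scaling, it suffices to bound this covariance by $C_nk^{-2/n}$ when $|x_i|\le1$ and $\|g\|_{L^{3/2}(\mu)}\le1$.

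Shell $0$ contains the indices with $|g_i|\le1$, and shell $j\ge1$ those with $2^{j-1}<|g_i|\le2^j$. Shell $j$ has probability at most $3\cdot2^{-3j/2}$. Put $k_j=\lfloor c_nk2^{-jn/8}\rfloor$, with $c_n$ small enough that $\sum_jk_j\le k/2$.

If $k_j\ge1$, use a grid to split shell $j$ into at most $k_j$ blocks, on each of which $x_i+2^{-j}g_i$ has diameter at most $Ck_j^{-1/n}$. By (4), the shell contributes at most
$$C2^{-3j/2}\,2^jk_j^{-2/n}\le C2^{-j/4}k^{-2/n}.$$

Merge all other shells into one block, whose covariance is at most twice its mean of $|g|$. Each of these shells contributes at most $6\cdot2^{-j/2}$. Since $k_j=0$, this is again at most $C2^{-j/4}k^{-2/n}$. Summing over $j$ completes the proof. □

**Theorem 3.** *For any data in a ball of radius $R$ and any $d\ge1$, some $M\in\operatorname{conv}\mathcal M$ satisfies $\|X-MX\|_3\le C_nRd^{-2/n}$. If $\nabla^2F\preceq LI$ on the convex hull of the data, then*
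$$R_t\le\tfrac12LC_n^2R^2\,d^{-4/n}.$$

*Proof.* By (1) and the minimax theorem,
$$\min_{M\in\operatorname{conv}\mathcal M}\|X-MX\|_3=\max_{\|g\|_{3/2}\le1}\ \min_{M\in\mathcal M}\mathcal E_M(g).$$
Apply Lemma 2 with $\omega=\mathbf 1$. The second claim follows from $D_F(x,y)\le\frac L2|x-y|^2$. □

## 4 The Limit of the Relaxation

From now on, $x_1,x_2,\dots$ are independent samples from a compactly supported distribution $P$ with density $\rho$. Let $\mathcal X$ be the convex hull of its support and $O$ the interior of $\mathcal X$. We assume that $F$ is $C^2$ near $\mathcal X$, with $H=\nabla^2F\succ0$ on $\mathcal X$. Joint convexity is not needed. We let $d=d(t)\to\infty$ with $d/t\to0$.

For a monotone map $G:O\to\mathbb R^n$, define
$$f_G=(\rho^n\det S_G)^{\frac1{n+2}},\qquad\mathcal A(G)=\Big(\int f_G\Big)^{\frac{n+2}n},\qquad\|G\|_*^2=\int G'H^{-1}G\,dP.$$
When $G=\nabla u$, the integral of $f_G$ is a weighted affine surface area of the graph of $u$ (see Trudinger & Wang, 2005). The limit problem is
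$$V=\sup\Big\{\mathcal A(G)-\tfrac12\|G\|_*^2:\ G\text{ monotone},\ \|G\|_*<\infty\Big\}.\tag{5}$$

**Theorem 4.** *We have $0<V<\infty$, and (5) has a maximizer $G_*$ that is unique $P$-almost everywhere. The following hold almost surely.*

*(a) $d^{4/n}R_t\to\kappa^2V$.*

*(b) If $M_t\in\mathcal C$ and $\frac1tD_F(X,M_tX)\sim R_t$, then*
$$\mathcal E_{M_t}(G_*)\sim\min_{M\in\mathcal C}\mathcal E_M(G_*)\sim\kappa\mathcal A(G_*)\,d^{-2/n}.$$

*(c) For such $M_t$, the measures $\frac1d\sum_i(M_t)_{ii}\delta_{x_i}$ converge weakly to the density $\tau_*=f_{G_*}/\int f_{G_*}$.*

Each block of a partition contributes one to the trace, so $\tau_*$ is the limiting density of clusters. By Lemma 1, the ratio of the relaxed values over $\mathcal M_1$ and $\operatorname{conv}\mathcal M$ tends to $(\Lambda_n/Q_n)^2\in(0,1)$, independently of $P$ and $F$.

The proof consists of matching bounds for linear costs, followed by a duality argument. Both bounds use the following device for replacing sums by integrals.

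**Lemma 5.** *There is a sequence $\delta=o(h)$ for which the following holds almost surely. For every compact $E$ and measurable $0\le\sigma\le\rho\mathbf 1_E$, there are index sets $J=J_t$ and disjoint sets $U_i\subset E$, $i\in J$, with*
$$\int_{U_i}\sigma=\frac1t,\qquad U_i\subset\mathbb B(x_i,\delta),\qquad\frac{|J|}t\to\int\sigma.$$

*Proof.* Since $th^n\to\infty$, we can cover $\mathcal X$ by $o(t)$ disjoint cubes of diameter $\delta=o(h)$. Let $N_Q$ count the samples in cube $Q$. By Cauchy–Schwarz, $\frac1t\sum_Q|N_Q-tP(Q)|$ has expectation $o(1)$. It tends to zero almost surely, by the bounded differences inequality and Borel–Cantelli. In each cube, select $\min\{N_Q,\lfloor t\int_Q\sigma\rfloor\}$ samples and give them disjoint subsets of $Q\cap E$ of $\sigma$-mass $1/t$. □

### 4.1 Lower Bound

We put a spatially varying price on the trace, which will later identify $\tau_*$.

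**Proposition 6.** *Fix a monotone $G$ and a continuous $\lambda>0$ on $\mathcal X$. Almost surely,*
$$\liminf_t\min_{M\in\mathcal C}\Big\{\frac{\mathcal E_M(G)}{h^2}+\frac1d\sum_i\lambda(x_i)M_{ii}\Big\}\ge\frac{n+2}2\Big(\frac{2\kappa}n\Big)^{\frac n{n+2}}\int\lambda^{\frac2{n+2}}f_G.\tag{6}$$
*Consequently,*
$$\liminf_t\ h^{-2}\min_{M\in\mathcal C}\mathcal E_M(G)\ge\kappa\mathcal A(G).\tag{7}$$

*Proof.* The right side of (6) equals $\int\inf_{\tau>0}\{\rho\,\ell(S_G,\tau)+\lambda\tau\}\,dx$. Choose minimizers $M$, taking $M\in\mathcal M$ when $\mathcal C=\operatorname{conv}\mathcal M$. Pass to a subsequence that attains the lower limit. We may assume this limit is finite, so $\mathcal E_M(G)=O(h^2)$.

Fix $\epsilon>0$. Up to a null set, $\{\rho>0,\ S_G\succ0\}$ is a countable disjoint union of compact sets $E$ of positive volume, each with constants $\rho_E,r_E>0$ and $S_E\succ0$ such that:

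- on $E$, we have $\rho_E\le\rho\le(1+\epsilon)\rho_E$, $\det S_G\le(1+\epsilon)\det S_E$ and $\lambda\le(1+\epsilon)\min_E\lambda$;
- $\operatorname{diam}E\le r_E$, and $\langle G(y)-G(x),y-x\rangle\ge|y-x|_{S_E}^2$ whenever $x\in E$ and $|y-x|\le r_E$.

To see this, choose rational constants at each point of differentiability, split into sets of small diameter, and use inner regularity. Monotonicity along segments then gives
$$\langle G(y)-G(x),y-x\rangle\ge c_E\min\{|y-x|,r_E\}^2\qquad(x\in E,\ y\in O).\tag{8}$$

Fix $E$ and apply Lemma 5 with $\sigma=\rho\mathbf 1_E$. Since $P(E^r\setminus E)\to0$ as $r\to0$, the strong law allows us to delete $o(t)$ indices so that $x_i\in E$ for all $i\in J$. By (8) and the unit column sums of $M$,
$$\frac1t\sum_{i\in J,\,j\notin J}M_{ij}\le C_r\,\mathcal E_M(G)+\frac1t\#\{j\notin J:x_j\in E^r\}.$$
Letting $t\to\infty$ and then $r\to0$ gives
$$\sum_{i\in J,\,j\notin J}M_{ij}=o(t).\tag{9}$$
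Along a further subsequence, $\frac1d\sum_{i\in J}M_{ii}\to\tau|E|$ for some $\tau\ge0$. With the convention $\ell(S,0)=\infty$, we claim that
$$\liminf_t\frac1{2th^2}\sum_{i,j\in J}M_{ij}|x_i-x_j|_{S_E}^2\ge\rho_E|E|\,\ell(S_E,(1+\epsilon)\tau).\tag{10}$$

**Case 1: partitions.** By (9), all but $o(t)$ indices of $J$ lie in blocks $B$ with $|B\cap J|\ge(1-o(1))|B|$. There are at most $(\tau|E|+o(1))d$ such blocks. Let $Z$ contain the means of their intersections with $J$, together with a grid of at most $\eta d$ points. For fixed $\eta>0$, the grid puts all of $E$ within $O(h)$ of $Z$. Hence the exceptional indices, and the replacement of $x_i$ by points of $U_i$, cause errors $o(h^2)$, and
$$\frac1{2t}\sum_{i,j\in J}M_{ij}|x_i-x_j|_{S_E}^2\ge\rho_E\int_E\operatorname{dist}_{S_E}(x,Z)^2dx-o(h^2).$$
Apply (2) and let $\eta\to0$.

**Case 2: $\mathcal M_1$.** Consider the measures
$$K_t=\frac1{|J|}\sum_{i,j\in J}M_{ij}\,\delta_{(x_i-x_j)/h}.$$
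Their masses tend to one by (9), and their second moments are bounded. Their Fourier transforms are nonnegative because $M\succeq0$. A subsequence therefore converges to a probability measure $K$ with $\hat K(\zeta)=\int e^{-2\pi\mathrm i\langle\zeta,v\rangle}dK(v)\ge0$.

Let $\varphi_s$ be the centered Gaussian density with covariance $sI$, and let $\Pi_{ij}=\varphi_s((x_i-x_j)/h)$ for $i,j\in J$. By Lemma 5, the row sums of $\Pi$, and hence its eigenvalues, are at most $(1+\epsilon+o(1))\rho_Eth^n$. Thus
$$\int\varphi_s\,dK_t\le\frac{\lambda_{\max}(\Pi)}{|J|}\sum_{i\in J}M_{ii}\le(1+\epsilon)\tau+o(1).$$
Let $t\to\infty$ and then $s\to0$. Parseval's identity and monotone convergence give $\int\hat K\le(1+\epsilon)\tau$. So $K$ has a continuous positive definite density with $K(0)\le(1+\epsilon)\tau$. Now (3) and lower semicontinuity of second moments give (10).

In both cases, the terms of (6) indexed by $J$ contribute in the limit at least
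$$(1+\epsilon)^{-2}\int_E\inf_{\tau'>0}\{\rho\,\ell(S_G,\tau')+\lambda\tau'\}.$$
All terms are nonnegative, so we may sum over any finite family of the sets $E$. Exhausting the family and letting $\epsilon\to0$ proves (6). For (7), use $\operatorname{tr}M\le d$ and the constant $\lambda=2\kappa\mathcal A(G)/n$. If $\mathcal A(G)=0$ there is nothing to prove, and if $\mathcal A(G)=\infty$ take $\lambda=1$. □

### 4.2 Upper Bound

The optimal dual variables $g_i$ of the finite problem need not be monotone, and may oscillate at the scale of a cluster. The next result controls them using only a moment bound and the nonnegativity of all partition costs.

**Proposition 7.** *Almost surely, the following holds. Suppose that, along a subsequence of $t$, vectors $g=g^{(t)}$ satisfy $\|g\|_{3/2}\le C$ and $\mathcal E_M(g)\ge0$ for all $M\in\mathcal M$. Then there are a monotone $G$ and a further subsequence along which the empirical law of the $z_i$ converges weakly to the law of $(x,G(x))$, $x\sim P$, and*
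$$\limsup_t\ h^{-2}\min_{M\in\mathcal C}\mathcal E_M(g)\le\kappa\mathcal A(G).$$

We work on the event where Lemma 5 holds and the empirical law of the $x_i$ converges to $P$. The proof has six steps.

**1. Approximation by a monotone graph.** Fix integers $T,a\ge1$. We show that for large $t$ there is a Lipschitz monotone map $\Gamma=\Gamma_t^{T,a}$ on $\mathbb R^n$, with $|\Gamma|\le T+1$, such that
$$\#\{i:\ |g_i|\le T,\ \operatorname{dist}(z_i,\operatorname{graph}\Gamma)>Ca^3h\}\le Ca^{-6}t.\tag{11}$$
Constants may depend on $T$, but not on $a$ or $t$.

By Lemma 2, the indices with $|g_i|>T$ can be put in at most $d/2$ blocks at cost at most $Ch^2$. Hence *every* partition of the other indices into at most $d/2$ blocks costs at least $-Ch^2$. For the rest of this step we consider only these other indices.

Split them into at most $d/2$ cells, on each of which $x_i+g_i$ has diameter at most $Ch$. Write $z_i=c_i+e_i$, where $c_i$ is the mean of the cell. The identity $|(x,g)|^2=|x+g|^2-2q(x,g)$, together with the lower bound on the cost of this partition, gives
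$$\frac1t\sum_i|e_i|^2\le Ch^2.\tag{12}$$

The lower bound $-Ch^2$ on partition costs persists when each $z_i$ is replaced by $c_i$. Indeed, let $\pi$ permute each cell uniformly at random, and evaluate a given partition on $z_{\pi(i)}=c_i+e_{\pi(i)}$. The cross term has mean zero, and (12) bounds the term that is quadratic in $e$.

Now form a partition greedily. Suppose two cells both have unused indices and their means satisfy $q(c-c')<-a^6h^2$. Make a block with equally many unused indices from each, exhausting at least one of the two cells. When no such pair remains, let the unused part of each cell be a block.

There are no more blocks than cells. On the data $c_i$, each mixed block $B$ costs at most $-a^6h^2|B|/(4t)$, and the other blocks cost zero. So the mixed blocks, and hence the exhausted cells, contain at most $Ca^{-6}t$ indices.

Give the means of the surviving cells coordinates $u_k=x+g$ and $v_k=x-g$. By (4),
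$$|v_k-v_l|^2\le|u_k-u_l|^2+4a^6h^2.$$
Thus $(u_k,\sqrt2a^3h\,\mathbf e_k)\mapsto v_k$ is 1-Lipschitz, where the $\mathbf e_k$ are orthonormal vectors in an auxiliary space. Extend this map by Kirszbraun's theorem and restrict it to $\mathbb R^n\times\{0\}$. We obtain a 1-Lipschitz $\xi$ with $|\xi(u_k)-v_k|\le\sqrt2a^3h$.

By (4), the points with coordinates $(u_k,\xi(u_k))$ form a monotone set, each within $a^3h$ of its cell mean. Take a maximal monotone extension bounded by $T+1$, and apply $(x,g)\mapsto(x+hg,g)$ to get $\Gamma$. Markov's inequality applied to (12) now proves (11).

We also need a bound on $\operatorname{osc}(x,r)=\operatorname{diam}\Gamma(\mathbb B(x,r))$, in the spirit of Alberti & Ambrosio (1999):
$$\int_{\mathcal X}\operatorname{osc}(x,r)\,dx\le Cr\qquad(0<r\le1).\tag{13}$$
Under $\mathrm{id}+\Gamma$, the image of $\mathbb B(x,r)$ is connected and has diameter at least $\operatorname{osc}(x,r)$. Its $r$-neighborhood lies in the image of $\mathbb B(x,2r)$, because the resolvent is 1-Lipschitz. The latter image therefore has volume at least $cr^{n-1}\operatorname{osc}(x,r)$. By Fubini's theorem and boundedness of $\Gamma$, these volumes integrate to at most $Cr^n$ over $x\in\mathcal X$. This gives (13).

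**2. The limit map.** By tightness, we may assume that the empirical law of the $z_i$ converges to a measure $\gamma$. Apply Arzelà–Ascoli to the resolvents, with a diagonal argument. The graphs of $\Gamma_t^{T,a}$ converge as $t\to\infty$, and their limits converge along a subsequence of $a$ to a maximal monotone $\Gamma^T$. In both limits the maps converge boundedly almost everywhere, namely wherever the limit is single-valued.

Consider a point with $|g|<T$ outside the graph of $\Gamma^T$. A small ball around it stays away from the graph of $\Gamma_t^{T,a}$ for large $a$ and then large $t$. By (11), this ball has $\gamma$-measure zero. Since $T$ is arbitrary, the support of $\gamma$ is monotone.

Let $G$ be a selection on $O$ from a maximal monotone extension of this support. Because $P$ has a density, $\gamma$ is the law of $(x,G(x))$. Almost everywhere on $\{\rho>0,|G|<T\}$, the maps $G$ and $\Gamma^T$ agree, and so do their Jacobians.

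**3. Localization.** Fix $T$ and $\epsilon\in(0,1)$, and put $\Omega_T=\{\rho>0,\ |G|<T,\ \|DG\|\le T\}$. As in §4.1, we can cover all but $P$-mass $\epsilon$ of $\Omega_T$ by finitely many disjoint compact subsets $E$ of positive volume such that:

- $0<\rho_E\le\rho\le(1+\epsilon)\rho_E$ on $E$;
- for some value $A_E$ of $DG$, the map $G(x)-A_Ex$ is $\epsilon^2$-Lipschitz on $E$, and $\|DG-A_E\|\le\epsilon$ there;
- the singular part of $D\Gamma^T$ vanishes on $E$.

Put $S_E=\frac12(A_E+A_E')+\epsilon I$. Then $S_E\succeq\epsilon I$, and $S_G\preceq S_E\preceq S_G+2\epsilon I$ on $E$.

Apply Lemma 5 with $\sigma=\rho_E\mathbf 1_E$, so that $|U_i|=1/(t\rho_E)$. The index sets $J$ of different pieces are disjoint for large $t$. By Step 2, we can delete $o(t)$ indices so that all $z_i$, $i\in J$, lie within $o(1)$ of the graph of $G|_E$. In particular $|g_i|\le T$ on $J$.

For each fixed $\tau>0$ and all large $t$, we will construct a matrix $W$ supported on $J\times J$ with
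$$\begin{gathered}\operatorname{tr}W\le(1+\epsilon)^{n+1}\tau|E|d,\qquad\tfrac1t\mathbf 1'W\mathbf 1\ge(1-\epsilon)\rho_E|E|,\\ \mathcal E_W(g)\le(1+\epsilon)\rho_E|E|\,\ell(S_E,\tau)\,h^2.\end{gathered}\tag{14}$$

**4. Construction for $\operatorname{conv}\mathcal M$.** Set $y_i=x_i+\frac12S_E^{-1}(g_i-A_Ex_i)$. Completing the square gives
$$q(z_i-z_j)\le|y_i-y_j|_{S_E}^2.$$
The $y_i$ lie within $o(1)$ of the image of $E$ under a $(1+\epsilon)$-Lipschitz map. This image is compact and has volume at most $(1+\epsilon)^n|E|$.

By (2) on a cube, there is a periodic set $Z$ with $\tau$ points per unit volume whose mean squared $S_E$-distance is at most $(1+\epsilon)\ell(S_E,\tau)$. Translate $hZ$ uniformly at random and cluster the $y_i$ by their nearest points in it. Every translate yields at most $((1+\epsilon)^n\tau|E|+o(1))d$ blocks. Each $y_i$ has expected squared distance at most $(1+\epsilon)\ell(S_E,\tau)h^2$. Since $|J|/t\le\rho_E|E|$, some translate gives a partition of $J$ whose matrix satisfies (14).

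**5. Construction for $\mathcal M_1$.** By (3), choose a compactly supported $K$ with $K(0)\le\tau$ whose covariance $\Sigma$ satisfies
$$\tfrac12\operatorname{tr}(\Sigma S_E)<(1+\epsilon)\ell(S_E,\tau).$$
Write $K_h=h^{-n}K(\cdot/h)$. Constants may now also depend on $E$ and $K$.

Fix a large $a$, let $\Gamma=\Gamma_t^{T,a}$, and remove from $J$ the indices counted in (11). Let $U$ be the union of the remaining $U_i$, and put $\mu(x)=\int_{U^c}K_h(x-y)\,dy$. Since $K_h*\mathbf 1_E\to\mathbf 1_E$ in $L^1$, for large $t$ we have
$$|E\setminus U|+\int_E\mu\le Ca^{-6}.\tag{15}$$

We next cut off the region where $\Gamma$ is steep. Put $r=a^4h$ and
$$\phi(x)=\min\Big\{1,\ r^{-1}\operatorname{dist}\big(x,\{y:\operatorname{osc}(y,r)>ar\}\big)\Big\}.$$
Where $\phi>0$ we have $\operatorname{osc}(x,r)\le a^5h$. Where $\phi<1$ we have $\operatorname{osc}(x,2r)>ar$, so (13) gives $|E\cap\{\phi<1\}|\le C/a$. Define
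$$w(x,y)=(\phi\mathbf 1_U)(x)\,K_h(x-y)\,(\phi\mathbf 1_U)(y),\qquad W_{ij}=t\rho_E\iint_{U_i\times U_j}w.$$
This matrix is nonnegative and positive semidefinite, with row sums at most one. Its trace is at most $\tau|E|d$, because $K_h\le\tau d$. Also $\frac1t\mathbf 1'W\mathbf 1\ge\rho_E|E|-C/a$.

To bound its cost, set $N(x)=g_i-\Gamma(x)$ on $U_i$. By (11), $|N(x)|\le Ca^3h+\operatorname{osc}(x,Ca^3h)$. For large $a$, it follows that
$$\int_U|N|\le Ca^3h,\qquad|N|\le Ca^5h\ \text{ on }U\cap\{\phi>0\}.\tag{16}$$
In particular $|g_i-g_j|\le Ca^5h$ whenever $W_{ij}>0$. Replacing $x_i,x_j$ by points of $U_i,U_j$ therefore changes the cost by $o(h^2)$, and
$$\mathcal E_W(g)=\frac{\rho_E}2\iint w\,\langle\Gamma(x)-\Gamma(y),x-y\rangle+\rho_E\int_U\langle N,b\rangle+o(h^2),\tag{17}$$
where $b(x)=\int w(x,y)(x-y)\,dy$.

Since $K$ is even and $\phi$ is $r^{-1}$-Lipschitz, $|b|\le Ch\,\phi\,(a^{-4}+\mu)$. By (15) and (16), the second term of (17) is at most
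$$C(a^3a^{-4}+a^5a^{-6})h^2\le Ch^2/a.$$

For the first term, take a smooth compactly supported $\psi$ with values in $[0,1]$ that equals one near $E$. Monotonicity allows us to enlarge $w$ to $\mathbf 1_E(x)K_h(x-y)$. Integrating $D\Gamma$ along segments then bounds the term by
$$\frac{\rho_Eh^2}2\int\psi\operatorname{tr}(\Sigma D\Gamma)=-\frac{\rho_Eh^2}2\int\langle\Gamma,\Sigma\nabla\psi\rangle.$$
As $t\to\infty$ and then $a\to\infty$, the integral on the left tends to the integral of $\psi$ against the measure $\operatorname{tr}(\Sigma D\Gamma^T)$. As $\psi\downarrow\mathbf 1_E$, that in turn tends to
$$\int_E\operatorname{tr}(\Sigma S_G)\le|E|\operatorname{tr}(\Sigma S_E).$$
Choosing first $\psi$, then $a$, and then $t$ large gives (14).

**6. Assembly.** Fix $\eta\in(0,1)$. On each piece take $\tau$ proportional to $f_E=(\rho_E^n\det S_E)^{1/(n+2)}$, normalized so that the trace bounds in (14) sum to $(1-\eta)d$. Call the resulting matrices $W_E$.

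The deficits $\omega=\mathbf 1-\sum_EW_E\mathbf 1$ have mean at most $1-P(\Omega_T)+3\epsilon$. Add to $\sum_EW_E$ the matrix of Lemma 2 for these weights, with $k=\lfloor\eta d\rfloor$. The sum $M$ belongs to $\mathcal M_1$. In the case of Step 4 the weights are zero or one, so $M\in\mathcal M$. Moreover,
$$\limsup_t\frac{\mathcal E_M(g)}{h^2}\le\frac{(1+\epsilon)^5\kappa}{(1-\eta)^{2/n}}\Big(\sum_E|E|f_E\Big)^{\frac{n+2}n}+C\eta^{-2/n}\big(1-P(\Omega_T)+3\epsilon\big)^{1/3},$$
where $C$ is now independent of $T$, $\epsilon$ and $\eta$. Let $\epsilon\to0$, then $T\to\infty$, then $\eta\to0$. This proves Proposition 7. □

### 4.3 Proof of Theorem 4

By (7), Lemma 2 and the strong law, $\mathcal A(G)\le C\|G\|_*$. Hence $V<\infty$. Since $\mathcal A$ is homogeneous of degree one, small multiples of the identity show that $V>0$.

Write $b_i=h^{-2}(x_i-(MX)_i)$. The modulus of continuity of $H$ on the convex set $\mathcal X$ is subadditive. Taylor's formula therefore gives $\epsilon_t\to0$ such that, whenever $x$ and $x-h^2b$ lie in $\mathcal X$,
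$$\Big|h^{-4}D_F(x,x-h^2b)-\tfrac12b'H(x)b\Big|\le\epsilon_t(|b|^2+|b|^3).\tag{18}$$
We also have $h^{-4}D_F(x,x-h^2b)\ge c|b|^2$.

**1. The lower limit.** The difference $\langle g,b\rangle-h^{-4}D_F(x,x-h^2b)$ is positive only if $|b|\le|g|/c$. By (18), it is at most
$$\tfrac12g'H(x)^{-1}g+C\min\{|g|^2,\ \epsilon_t(|g|^2+|g|^3)\}.$$
Fix a monotone $G$ with $\|G\|_*<\infty$, and average over the sample with $g_i=G(x_i)$. By (1), the strong law and dominated convergence,
$$\frac{D_F(X,MX)}{th^4}\ge\frac{\mathcal E_M(G)}{h^2}-\frac12\|G\|_*^2-o(1),\tag{19}$$
uniformly over $M\in\mathcal C$. Apply (19) and (7) to $\kappa$ times each member of a maximizing sequence for (5). This gives $\liminf h^{-4}R_t\ge\kappa^2V$.

**2. The upper limit.** Let
$$\Phi_\epsilon(x,b)=\tfrac12b'H(x)b+\epsilon(|b|^2+|b|^3),$$
and let $\Phi_\epsilon^*\ge0$ be its conjugate in $b$. Minimize $\frac1t\sum_i\Phi_{\epsilon_t}(x_i,b_i)$ over $M\in\mathcal C$, and put $g_i=\nabla_b\Phi_{\epsilon_t}(x_i,b_i)$ at the minimizer. First-order optimality, Fenchel's equality and (18) yield
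$$0\le h^{-4}R_t\le h^{-2}\min_{M\in\mathcal C}\mathcal E_M(g)-\frac1t\sum_i\Phi_{\epsilon_t}^*(x_i,g_i).\tag{20}$$
Hence every partition has nonnegative cost. By Lemma 2, the first term on the right is at most $C\|g\|_{3/2}$. For large $t$ we have $\Phi_{\epsilon_t}^*\ge\Phi_1^*\ge c|g|^{3/2}-C$, so $\|g\|_{3/2}$ is bounded.

Apply Proposition 7 along a subsequence attaining $\limsup h^{-4}R_t$. For fixed $\epsilon>0$ we eventually have $\Phi_{\epsilon_t}^*\ge\Phi_\epsilon^*$. Weak lower semicontinuity in (20) then gives
$$\limsup_t h^{-4}R_t\le\kappa\mathcal A(G)-\int\Phi_\epsilon^*(x,G(x))\,dP.$$
These integrals are bounded uniformly in $\epsilon$ by (20). As $\epsilon\downarrow0$ they increase to $\frac12\|G\|_*^2$. Therefore $\|G\|_*<\infty$, and
$$\limsup_t h^{-4}R_t\le\kappa\mathcal A(G)-\tfrac12\|G\|_*^2\le\kappa^2V.$$

This proves (a) and shows that $G/\kappa$ attains (5). The functional $\mathcal A$ is concave, by Minkowski's determinant inequality and the reverse Minkowski inequality in $L^{n/(n+2)}$. Strict convexity of $\|\cdot\|_*^2$ gives uniqueness.

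**3. The minimizers.** Taking $G=\kappa G_*$ in (19) gives $\limsup h^{-2}\mathcal E_{M_t}(G_*)\le\kappa\mathcal A(G_*)$. Together with (7), this proves (b).

Let $\nu_t$ be the measure in (c), and let $\chi$ be continuous on $\mathcal X$. Apply (6) to $G_*$ with $\lambda=\frac{2\kappa}n\mathcal A(G_*)(1+s\chi)$, for small rational $s$. Using (b) and $\nu_t(\mathcal X)\le1$, we obtain
$$\liminf_t\ s\int\chi\,d\nu_t\ge\frac{n+2}2\int\big[(1+s\chi)^{\frac2{n+2}}-1\big]\tau_*=s\int\chi\tau_*-O(s^2).$$
Let $s\to0$ from both sides, for $\chi$ in a countable dense set. This proves (c). □

Propositions 6 and 7, applied with $g_i=x_i$, also give
$$d^{2/n}\min_{M\in\mathcal C}\mathcal E_M(\mathrm{id})\to\kappa\Big(\int\rho^{\frac n{n+2}}\Big)^{\frac{n+2}n}.\tag{21}$$
For $\mathcal M_1$, this is a Zador formula for the Peng–Wei relaxation. For partitions, it shows that exact Bregman clustering of the sample costs $\Theta(d^{-2/n})$, since $D_F$ is comparable to squared distance on $\mathcal X$. The integrality gap of the nonlinear relaxation therefore grows as $\Theta(d^{2/n})$ for every $P$ and $F$ considered here.

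## 5 Uniform Data

For uniform data and squared loss, (5) can be solved on any domain. The argument follows the transport approach to sharp inequalities (Cordero-Erausquin et al., 2004). Student distributions appear in the same way as extremals of moment–entropy inequalities (Lutwak et al., 2004). Put
$$m=\frac{2n+2}{n+2},\qquad\zeta_n=\int_{\mathbb R^n}(1+|y|^2)^{-n-1}dy.$$
Let $\nu$ have density $(m/\zeta_n)(1+|y|^2)^{-n-2}$. This is a scaled Student distribution with $n+4$ degrees of freedom, and its second moment is $m-1$.

**Theorem 8.** *Let $P$ be uniform on a bounded Borel set $\Omega$ of positive volume, and let $F=\frac12|x|^2$. Let $u$ be a convex function whose gradient pushes $P$ to $\nu$. Then $G_*$ is a positive multiple of $\nabla u$, and*
$$V=\frac{n+2}{2n}\big(\zeta_nm^{n+1}|\Omega|\big)^{2/n},\qquad\tau_*=\frac{1+|\nabla u|^2}{m|\Omega|}\quad\text{on }\Omega.$$

*Proof.* By homogeneity, $2V=\sup\mathcal A(G)^2/\|G\|_*^2$. Normalize $G$ so that $\|G\|_*^2=m-1$.

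Let $D\subset\Omega$ be the set where $G$ is differentiable and $S_G\succ0$. As in (8), $G$ is injective on $D$. Also $\det S_G\le\det DG$ there, because $\det(I+A)\ge1$ for skew-symmetric $A$. The area formula gives
$$\int_D\frac{\det S_G}{(1+|G|^2)^{n+1}}\le\zeta_n.$$
Hölder's inequality then yields
$$\Big(\int_\Omega(\det S_G)^{\frac1{n+2}}\Big)^{n+2}\le\zeta_n\Big(\int_\Omega(1+|G|^2)\Big)^{n+1}=\zeta_n(m|\Omega|)^{n+1}.$$
Equivalently, $\mathcal A(G)^n\le\zeta_nm^{n+1}|\Omega|$.

Between any two probability densities there is a transport map that is the gradient of a convex function, and it satisfies the Jacobian equation almost everywhere (McCann, 1995, 1997). In our case this equation reads
$$\det D^2u=\frac{\zeta_n}{m|\Omega|}(1+|\nabla u|^2)^{n+2}.$$
Thus $\nabla u$ attains the bound, and both formulas follow. □

By Theorem 4(b), the relaxed solutions are asymptotically optimal for pairwise clustering with $D_u$, a divergence that depends on the whole shape of $\Omega$. Exact $k$-means spreads its clusters uniformly over $\Omega$, whereas $\tau_*$ is unbounded. On $[0,1]$, for example,
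$$\min_{M\in\mathcal M}\|X-MX\|_2^2\sim\frac1{12\,d^2},\qquad\min_{M\in\operatorname{conv}\mathcal M}\|X-MX\|_2^2\sim\frac{4\pi^2}{243\,d^4}.$$

The change of divergence can be costly under the original criterion. If $M$ is any mixture of partitions, then $\mathcal E_M(\mathrm{id})$ is their average $k$-means cost per point.

**Corollary 9.** *Let $P$ be uniform on an $L\times L^{-1}$ rectangle, let $F=\frac12|x|^2$, and let $M_t$ be as in Theorem 4(b). For either choice of $\mathcal C$, almost surely,*
$$\liminf_t\ \frac{\mathcal E_{M_t}(\mathrm{id})}{\min_{M\in\mathcal C}\mathcal E_M(\mathrm{id})}\ge\frac L4.$$

*Proof.* Center the rectangle at the origin. Let $G_1$ and $G_2$ be the orthogonal projections onto the directions of its sides of length $L$ and $L^{-1}$. Put $\alpha_k=h^{-2}\mathcal E_{M_t}(G_k)\ge0$.

Since $\zeta_2=\pi/2$, Theorem 8 gives $2V=27\pi/8<12$. By (1) and Cauchy–Schwarz,
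$$\limsup\alpha_2\le\frac{\kappa\sqrt{2V}}{L\sqrt{12}}\le\frac\kappa L.$$
The map $\frac2LG_1+\frac L2G_2$ has $\mathcal A=1$, so (7) gives $\liminf(\frac2L\alpha_1+\frac L2\alpha_2)\ge\kappa$. Hence $\liminf\alpha_1\ge\kappa L/4$. The numerator in the statement is $(\alpha_1+\alpha_2)h^2$, and by (21) the denominator is asymptotic to $\kappa h^2$. □

## 6 Conclusion

We have determined the value and the limiting cluster density of relaxed Bregman clustering in fixed dimension with many clusters. The gap in rate and the change of divergence both come from extending the objective to fractional matrices, since they persist over $\operatorname{conv}\mathcal M$. The limit theorem does not cover a small fixed number of clusters, and we have not analyzed the spectral rounding and local re-optimization used by Cheng et al. (2013). It also remains to evaluate $\Lambda_n$, and to decide for which densities and divergences $G_*$ is a gradient.
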